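# Prescribing Containment Exponents of Tensor Network Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garzón Mora and Haase compare the tensor formats of two binary trees by a containment exponent, and they observe that these exponents are submultiplicative. We show that, up to an additive error of 2, there is no other constraint, even when the leaves are matched optimally. Every submultiplicative $N\times N$ matrix with entries in $\{1,\dots,K\}$ and unit diagonal is realized within this error by trees on $n$ leaves, for all $n\ge 2^{CK}N(\log N)^C$, where $N\geq 2$ and $C$ is an absolute constant. We also show that the largest family of trees on $n$ leaves whose mutual exponents all exceed $K$, under every matching, has $2^{n/2^{\Theta(K)}}$ members, for $K$ between a large constant and a small multiple of $\log n$. Finally, we answer a question of the same authors: for every $n\ge8$, their covering bound can be $\lfloor n/2\rfloor$ while the true exponent is 3.

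## 1. Introduction

A binary tree with $n$ leaves gives a way of storing an $n$-way tensor, and the cost of storage is governed by a rank parameter $r$. Changing the tree may force us to replace $r$ by a power $r^c$. Garzón Mora and Haase [GH26] call such a $c$ a *containment exponent*. They bound it by a covering argument, and they obtain further bounds by multiplying exponents along a sequence of trees. They also propose the least exponent as a non-symmetric distance between trees.

Lower bounds are strongest when they hold for every matching of the leaves, since no reordering of the tensor factors can then help. The model result is the Hackbusch conjecture, proved in [BBM15] and extended in [Buc18]: passing from the hierarchical tree to the train track costs a logarithmic exponent. The opposite direction costs only 2. All the lower bounds of this kind that we know in the literature have a train track as one of the two trees.

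Here we determine, up to an additive error of 2, which patterns of exponents occur among arbitrary trees. Every matrix of positive integers that has unit diagonal and obeys the product rule of [GH26] occurs within this error, once there are enough leaves (Corollary 4.2). The lower bounds hold for all matchings, and the upper bounds hold for the left-to-right matching of plane trees. So the product rule cannot be improved, and it is essentially the only rule.

The construction is also economical. For fixed $0<\varepsilon<1$ and large $n$, it assigns a tree on $n$ leaves to each subset of a set of size $\lfloor n^{1-\varepsilon}\rfloor$. The exponent is at most 2 for every inclusion of subsets, and of order $\log n$ for every non-inclusion (Corollary 4.3). Thus the gap in the Hackbusch conjecture can be arranged according to any poset of that size. Theorem 5.1 counts pairwise incomparable formats, and shows that the number of leaves used here is close to optimal.

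The main difficulty is that a matching may scatter the leaves of one part of a tree over the whole of the other. In Section 3 we build small trees that remain recognizable under every matching of low exponent. Before that, in Section 2, we recall the exact formula for a fixed matching, and use it to give a negative answer to [GH26, Question 6.1].

## 2. Tensor Formats and Cuts in Binary Trees

We first fix notation and collect the earlier results that we need. Logarithms have base 2. The letter $C$ and all $O(\cdot)$ terms stand for absolute constants.

### 2.1. Trees and Networks

Trees are rooted, full and binary. The *descendant set* ${\downarrow}v$ of a vertex $v$ is the set of leaves below it. A *doad set* is a descendant set or the complement of one. A *subtree* always consists of a vertex and all its descendants.

In a plane tree the leaves are ordered from left to right, and descendant sets are intervals. The descendant sets of the plane *train track* $TT_n$ are the singletons and the initial segments. The *hierarchical tree* $HT_k$ is the perfect tree with $2^k$ leaves.

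Let $T$ be a tree with leaf set $\mathcal L$, and let $(V_\ell)_{\ell\in\mathcal L}$ be vector spaces. For $t\in\bigotimes V_\ell$ and $S\subseteq\mathcal L$, write $\operatorname{rk}_S t$ for the rank of the flattening of $t$ along $S\,|\,\mathcal L\setminus S$. Given positive integers $f=(f_v)$, the variety of tensor network states is
$$\operatorname{TNS}(T,f)=\{t:\ \operatorname{rk}_{{\downarrow}v}t\le f_v\text{ for all vertices }v\},$$
see [BBM15, Proposition 2.6]. We write $\operatorname{TNS}(T,r)$ when $f$ is constant and equal to $r$.

Let $T,T'$ be trees on the same set of $n\ge 2$ leaves. Following [GH26, Definition 3.1], a number $c_0$ is an *exponent for $T$ in $T'$* if, for all $f,f'$ and all $c>c_0$, the containment $\operatorname{TNS}(T,rf)\subseteq\operatorname{TNS}(T',r^cf')$ holds for all large $r$ and all spaces $V_\ell$.

**Definition 2.1.** We write $\mathcal E(T,T')$ for the least exponent for $T$ in $T'$. A *matching* of two trees with $n$ leaves is a bijection between their leaf sets, which we use to identify these sets. We write $\mathcal E^*(T,T')$ for the minimum of $\mathcal E(T,T')$ over all matchings.

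In this notation, [BBM15] shows that for $k\ge3$,
$$\mathcal E^*(HT_k,TT_{2^k})=\lceil k/2\rceil,\qquad \mathcal E^*(TT_{2^k},HT_k)=2 .$$
The product rule [GH26, Remark 4.1] states that
$$\mathcal E(T,T'')\le\mathcal E(T,T')\,\mathcal E(T',T''). \tag{1}$$
By composing matchings, the same inequality holds for $\mathcal E^*$.

### 2.2. Cuts and Flattening Ranks

For $S\subseteq\mathcal L$, consider the functions $\chi$ from the vertices of $T$ to $\{0,1\}$ that agree with the indicator $\mathbf 1_S$ on the leaves. An edge is *cut* if $\chi$ differs at its two ends. Let $\lambda_T(S)$ be the least possible number of cut edges. In phylogenetics this is the parsimony score of $S$.

**Proposition 2.2** (Buczyńska [Buc18, Theorems 3.15 and 3.16]; see also [CFS+16, SFB23]). *For $t\in\operatorname{TNS}(T,f)$ we have $\operatorname{rk}_St\le(\max f)^{\lambda_T(S)}$. If all $V_\ell$ have dimension at least $r$, then some $t\in\operatorname{TNS}(T,r)$ has $\operatorname{rk}_St=r^{\lambda_T(S)}$.*

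Applying this to the descendant sets of $T'$ gives
$$\mathcal E(T,T')=\max\{\lambda_T(S):\ S\text{ a descendant set of }T'\}. \tag{2}$$
It also shows that, if all $V_\ell$ have dimension at least $r$, the least $r'$ with $\operatorname{TNS}(T,r)\subseteq\operatorname{TNS}(T',r')$ is exactly $r^{\mathcal E(T,T')}$. Our results therefore apply to each fixed $r\ge2$ as well.

We say that $S$ *splits* a set if it meets the set without containing it.

**Lemma 2.3.** *Let $S,S'\subseteq\mathcal L$.*

(a) *Descendant sets have $\lambda_T\le1$, and $\lambda_T(S\triangle S')\le\lambda_T(S)+\lambda_T(S')$.*

(b) *There are $\epsilon\in\{0,1\}$, signs, and non-root vertices $v_j$ such that $\mathbf 1_S=\epsilon\mathbf 1_{\mathcal L}+\sum_{j=1}^{\lambda_T(S)}\pm\mathbf 1_{{\downarrow}v_j}$.*

(c) *If $T_i$ are disjoint subtrees with leaf sets $\mathcal L_i$, then $\sum_i\lambda_{T_i}(S\cap\mathcal L_i)\le\lambda_T(S)$. In particular, $S$ splits at most $\lambda_T(S)$ of the sets $\mathcal L_i$.*

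(d) *If $T$ is plane, then $S$ is a union of at most $\lambda_T(S)+1$ intervals.*

*Proof.* For (a), use the indicator of a subtree, and add optimal functions $\chi$ modulo 2. For (b), take an optimal $\chi$, and write $\chi(\ell)$ as its value at the root plus its increments along the path to $\ell$. For (c), restrict an optimal $\chi$ to each $T_i$. For (d), note that by (b) the function $\mathbf 1_S$ changes value at most $2\lambda_T(S)$ times from left to right. ∎

### 2.3. Cuts versus Doad Sets

The *covering bound* of [GH26, Lemma 2.11] is the least $c$ such that, for every descendant set of $T'$, the set or its complement is a union of at most $c$ doad sets of $T$. It lies between $\mathcal E(T,T')$ and $\lfloor n/2\rfloor$. Question 6.1 of [GH26] asks whether it always equals $\mathcal E(T,T')$.

**Proposition 2.4.** *The covering bound equals $\mathcal E(T,T')$ if $\mathcal E(T,T')\le2$ or $n\le7$. For every $n\ge8$ there are plane trees, matched from left to right, with $\mathcal E(T,T')=3$ and covering bound $\lfloor n/2\rfloor$.*

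*Proof.* A set with $\lambda_T(S)=1$ is a doad set. If $\lambda_T(S)=2$, removing the cut edges leaves three components. The two outer ones give doad sets whose union is $S$ or its complement. This settles the case $\mathcal E\le 2$. The case $n\le7$ follows, since the covering bound is then at most 3.

Now let $n\ge8$ and $m=\lfloor n/2\rfloor$. Let $T$ have the singletons and the sets $\{j,\dots,n\}$ as descendant sets. They are all intervals in the order
$$1,\ m+1,\ m+2,\ \dots,\ n,\ m,\ m-1,\ \dots,\ 2,$$
so $T$ is a plane tree with this leaf order. Let $T'$ be the plane train track with the same order. Each of its initial segments is the symmetric difference of $\{1\}$ and at most two sets $\{j,\dots,n\}$. Hence $\mathcal E(T,T')\le3$.

The initial segment $S=\{1,m+1,\dots,n-1\}$ splits both $\{1,2\}$ and $\{n-1,n\}$. Every doad set of $T$ with more than one element contains one of these pairs. So $S$ and its complement can only be covered by singletons, and the covering bound is $m$. The first part now rules out $\mathcal E(T,T')\le2$. ∎

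## 3. Trees That Remember a Colour

We construct small trees of equal size, one for each of many colours. Under any matching of low exponent, a large subtree of one colour must then receive nearly all its leaves from subtrees of the same colour.

### 3.1. Three Atoms

Let $B(1)$ be a single leaf, and let $B(x)$ be the tree whose root has the subtrees $B(\lceil x/2\rceil)$ and $B(\lfloor x/2\rfloor)$ as children. A vertex at depth $i$ in $B(x)$ has $\lfloor x/2^i\rfloor$ or $\lceil x/2^i\rceil$ leaves below it. Sets with a small cut in such a tree have few possible sizes, a fact familiar from isoperimetric problems on complete trees [BC09]. We use it to recover the location of a set from its size.

**Lemma 3.1.** *Let $K\ge1$ be an integer and $0<\delta\le\frac12$. There are positive integers $x_1,x_2,x_3\le(2^K/\delta)^{O(1)}$ with the following property.*

*Let $T$ be a tree with a family of disjoint subtrees, called atoms, where an atom of type $c\in\{1,2,3\}$ is a copy of $B(x_c)$. Let $S$ be a set of leaves of atoms with $\lambda_T(S)\le K$ and $|S|=x_c$. Then at least $(1-\delta)x_c$ leaves of $S$ lie in atoms of type $c$.*

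*Proof.* We choose the three integers in $[2^h,2^{h+1})$, where $h$ is fixed below and satisfies $2^h\ge2K/\delta$. The atoms then have depth at most $h+1$.

Let $D$ be the set of numbers in $[-1,3]$ that are the sum of an integer and at most $K$ terms from $\{\pm2^{-1},\dots,\pm2^{-(h+1)}\}$, with repetitions allowed. Then
$$|D|\le5\binom{2h+2+K}{K}\le5\cdot32^K\Big(\frac{33}{32}\Big)^{2h+2+K}\le5\cdot33^K\,2^{(h+1)/10}.$$

Call a triple $(x_1,x_2,x_3)$ *bad* if there are $c$ and $\alpha\in D^3$ with
$$|\alpha_c-1|>\delta/2\qquad\text{and}\qquad|\alpha_1x_1+\alpha_2x_2+\alpha_3x_3-x_c|\le K .$$
Given $c$, $\alpha$ and the other two coordinates, these conditions confine $x_c$ to an interval of length at most $4K/\delta$. So the proportion of bad triples is at most $3|D|^3(5K/\delta)2^{-h}$. This is less than 1 for a suitable $h=O(K+\log(1/\delta))$. Fix a triple that is not bad.

Let $S$ be as in the statement, and let $m_i$ be the number of its leaves in atoms of type $i$. Apply Lemma 2.3(b) inside each atom. By Lemma 2.3(c), there are at most $K$ signed terms in total. Hence
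$$m_i=\alpha_ix_i+e_i,\qquad|e_1|+|e_2|+|e_3|\le K,$$
where each $\alpha_i$ is an integer plus at most $K$ of the terms above. Since $0\le m_i<2^{h+1}$ and $K\le2^h$, we have $\alpha_i\in D$.

Now $m_1+m_2+m_3=x_c$ and the triple is not bad, so $\alpha_c\ge1-\delta/2$. Therefore $m_c\ge(1-\delta/2)x_c-K\ge(1-\delta)x_c$. ∎

### 3.2. Many Colours

To obtain more colours, we mix the three atoms in proportions that lie on a parabola. No mixture is then an average of the others. This use of strict convexity goes back to the constructions of Behrend [Beh46] and Bosznay [Bos89].

Suppose that $G_0,\dots,G_Q$ are plane trees with $m$ leaves each. We call $G_\gamma$ the *molecule of colour $\gamma$*. A tree is *coloured* if it comes with a family of disjoint subtrees, each a copy of a molecule, which cover all but fewer than $m$ of its leaves. A covered leaf has the colour of its molecule. The remaining leaves are *spare*.

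**Proposition 3.2.** *Let $K,Q\ge1$ be integers and $0<\eta\le\frac12$. There are molecules $G_0,\dots,G_Q$ with $m$ leaves and an integer $M_0\ge K/\eta$, where $m,M_0\le(2^KQ/\eta)^{O(1)}$, with the following property.*

*Let $T,T'$ be coloured trees on the same leaves with $\mathcal E(T,T')\le K$. Let $Y$ be a descendant set of $T'$ that is a union of at least $M_0$ molecules of $T'$, all of colour $\gamma$. Then all but at most $\eta|Y|$ leaves of $Y$ have colour $\gamma$ in $T$.*

*Proof.* Apply Lemma 3.1 with $\delta=\eta/(16Q^3)$, and put
$$m=2Q^2x_1x_2x_3,\qquad M_0=\lceil26Q^3(K+1)m/\eta\rceil .$$
Form $G_\rho$ by joining atoms in any way, so that it has $m$ leaves and the proportions of leaves of types $1,2,3$ are
$$\frac{\rho}{2Q^2},\qquad\frac{\rho^2}{2Q^2},\qquad1-\frac{\rho+\rho^2}{2Q^2}.$$
The required numbers of atoms are non-negative integers.

Give leaves of types $1,2,3$ the weights
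$$\gamma^2-4\gamma Q^2,\qquad\gamma^2+2Q^2,\qquad\gamma^2,$$
and give spare leaves weight 0. All weights have absolute value at most $4Q^3$. The average weight in $G_\rho$ is $(\rho-\gamma)^2$. Write $w$ and $w'$ for total weight computed from the types in $T$ and in $T'$, respectively. Then $w'(Y)=0$.

Each atom of $T'$ is a descendant set of $T'$, so it has $\lambda_T\le K$ by (2). If it contains no spare leaf of $T$, then by Lemma 3.1 at most a proportion $\delta$ of its leaves have a different type in $T$. Fewer than $m$ atoms of $T'$ contain a spare leaf of $T$, and each has at most $m$ leaves. Hence
$$w(Y)\le8Q^3(\delta|Y|+m^2).$$

Let $Y_0$ be the union of the molecules of $T$ contained in $Y$. Since $Y$ splits at most $K$ molecules of $T$, we have $|Y\setminus Y_0|\le(K+1)m$. A molecule has total weight 0 if its colour is $\gamma$, and at least $m$ otherwise. So the number of leaves of $Y$ that do not have colour $\gamma$ in $T$ is at most
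$$w(Y_0)+(K+1)m\ \le\ w(Y)+5Q^3(K+1)m\ \le\ \frac\eta2|Y|+13Q^3(K+1)m^2 .$$
This is at most $\eta|Y|$, because $|Y|\ge M_0m$. ∎

## 4. Realization of Containment Exponents

We can now state the main result. For positive integers $a,b$, put
$$u(a,b)=\begin{cases}b/a&\text{if }a\mid b,\\ 2&\text{if }b\mid a\text{ and }b\ne a,\\ \lceil b/a\rceil+2&\text{otherwise.}\end{cases}$$
In all cases $u(a,b)\le\lceil b/a\rceil+2$.

**Theorem 4.1.** *There is a constant $C$ such that the following holds for all integers $K\ge1$, $N\ge2$ and*
$$n\ge2^{CK}N(\log N)^C. \tag{3}$$
*There are plane trees $T_{\mathbf a}$ with $n$ leaves, indexed by $\mathbf a\in\{1,\dots,K\}^N$, such that for all $\mathbf a,\mathbf b$,*
$$\max_p\Big\lceil\frac{b_p}{a_p}\Big\rceil\ \le\ \mathcal E^*(T_{\mathbf a},T_{\mathbf b})\ \le\ \mathcal E(T_{\mathbf a},T_{\mathbf b})\ \le\ \max_p u(a_p,b_p).$$
*Here $\mathcal E$ refers to the left-to-right matching.*

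For instance, the constant vectors with entries $1$, $a$ and $ab$ give three trees with exponents exactly $a$, $b$ and $ab$. So (1) is attained for every pair of factors. The next corollary is a converse to (1).

**Corollary 4.2.** *Assume (3). Let $(d_{pq})$ be an $N\times N$ matrix with entries in $\{1,\dots,K\}$ such that $d_{pp}=1$ and $d_{ps}\le d_{pq}d_{qs}$ for all $p,q,s$. Then there are plane trees $T_1,\dots,T_N$ with $n$ leaves such that*
$$d_{qs}\le\mathcal E^*(T_q,T_s)\le\mathcal E(T_q,T_s)\le d_{qs}+2\qquad\text{for all }q,s.$$
*Suppose in addition that the off-diagonal entries are at least 2, and that $d_{ps}\le d_{pq}(d_{qs}-2)$ whenever $p,q,s$ are distinct. Then both exponents equal $d_{qs}$.*

*Proof.* As in the Fréchet embedding of a metric space, let $T_q$ be the tree indexed by the column $(d_{1q},\dots,d_{Nq})$. We have $\max_pd_{ps}/d_{pq}=d_{qs}$, with the maximum attained at $p=q$. This gives the first claim.

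For the second, let $q\ne s$. The number $u(d_{pq},d_{ps})$ equals $d_{qs}$ for $p=q$, is at most 2 for $p=s$, and is at most $(d_{qs}-2)+2$ for all other $p$. ∎

In particular, any two integers that are at least 2 occur exactly as $\mathcal E^*(T,T')$ and $\mathcal E^*(T',T)$.

**Corollary 4.3.** *Assume (3) and $K\ge2$. There are trees $T_A$ with $n$ leaves, indexed by the subsets $A\subseteq\{1,\dots,N\}$, such that*
$$\mathcal E^*(T_A,T_B)\le2\ \text{ if }A\subseteq B,\qquad\mathcal E^*(T_A,T_B)=K\ \text{ if }A\not\subseteq B .$$
*For fixed $0<\varepsilon<1$ and large $n$, one can take $N=\lfloor n^{1-\varepsilon}\rfloor$ and $K=\lfloor\varepsilon\log n/(2C)\rfloor$.*

*Proof.* Put $a_p=1$ for $p\in A$ and $a_p=K$ for $p\notin A$. ∎

Every poset with $N$ elements embeds in this Boolean lattice, by sending each element to the set of elements less than or equal to it. The rest of this section proves Theorem 4.1.

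### 4.1. Between Hierarchical Trees and Train Tracks

We first treat a single coordinate. Fix an integer $P\ge1$. For $1\le a\le P$, put $s_i=\min(ia,P)$. Start with the plane train track on $8^{s_1}$ leaves, replace each leaf by the plane train track on $8^{s_2-s_1}$ leaves, and continue until there are $8^P$ leaves. Call the resulting plane tree $H_a$.

Identify its leaves with the consecutive half-open intervals of length $8^{-P}$ in $[0,1)$. The descendant sets of $H_a$ are then the single leaves and the intervals
$$[x,x+z)\quad\text{with}\quad x\in8^{-s_i}\mathbb Z,\quad z\in8^{-s_{i+1}}\mathbb Z,\quad0<z\le8^{-s_i},\quad s_i<P. \tag{4}$$

**Lemma 4.4.** *For $1\le a,b\le P$, every descendant set of $H_b$ is a symmetric difference of at most $u(a,b)$ descendant sets of $H_a$.*

*Proof.* This is clear for single leaves. Any other descendant set of $H_b$ is an interval $[x,x+z)$ with $x\in8^{-s}\mathbb Z$, $z\in8^{-t}\mathbb Z$ and $z\le8^{-s}$. Here $s<P$ is a multiple of $b$, and $t=\min(s+b,P)$.

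Put $i_0=\lfloor s/a\rfloor$ and $i_1=\lceil t/a\rceil$, and keep the notation $s_i=\min(ia,P)$. Let $w_{i_0}$ be $x$ rounded down to a multiple of $8^{-s_{i_0}}$. For $i_0<i\le i_1$, let $w_i$ be $x+z$ rounded down to a multiple of $8^{-s_i}$. Then $w_{i_1}=x+z\le w_{i_0}+8^{-s_{i_0}}$. By (4), each of the intervals
$$[w_{i_0},x)\qquad\text{and}\qquad[w_i,w_{i+1})\quad(i_0\le i<i_1)$$
is empty or a descendant set of $H_a$. Their symmetric difference is $[x,x+z)$.

There are $i_1-i_0+1\le\lceil b/a\rceil+2$ of these intervals. If $a\mid b$, the first is empty and $i_1-i_0\le b/a$. If $b\mid a$, then $i_1-i_0=1$. ∎

Call a real number $z$ an *$a$-digit of level $i\ge0$* if $z\in8^{-(i+1)a}\mathbb Z$ and $|z|\le8^{-ia}$. By (4), the length of every descendant set of $H_a$ is an $a$-digit. We write $\|x\|$ for the distance from $x$ to the nearest integer.

**Lemma 4.5.** *Let $1\le a,b\le P$, and put $\nu=\lceil b/a\rceil$ and $y=\frac12\sum_{i=0}^{\nu-1}8^{-ia}$. Then $[0,y)$ is a descendant set of $H_b$. If $z_1,\dots,z_k$ are $a$-digits and $k<\nu$, then*
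$$\|y-z_1-\dots-z_k\|>8^{-b}.$$

*Proof.* Since $(\nu-1)a\le b-1$, the number $y<1$ is a multiple of $8^{-b}$. This gives the first claim.

Fix a level for each $z_j$. Let $g(i)$ be $i$ minus the number of terms of level less than $i$. Then $g(0)=0$, and $g(i)>0$ for $i\ge\nu$. Let $i<\nu$ be the largest index with $g(i)\le0$.

For each $l\ge0$ we have $g(i+l+1)>g(i)$, so at most $l$ terms have level in $[i,i+l]$. Thus no term has level $i$. Moreover, if the terms of higher level are listed by increasing level, the $l$-th has level at least $i+l$.

Now multiply by $8^{ia}$. The terms of level less than $i$ become integers. The remaining terms have total absolute value at most $\sum_{l\ge1}8^{-l}=\frac17$. The fractional part of $8^{ia}y$ lies in $[\frac12,\frac12+\frac1{14}]$. Therefore
$$8^{b-1}\Big\|y-\sum z_j\Big\|\ \ge\ \Big\|8^{ia}\Big(y-\sum z_j\Big)\Big\|\ \ge\ \frac12-\frac1{14}-\frac17\ >\ \frac18 .\qquad∎$$

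### 4.2. Keeping the Coordinates Apart

Giving each coordinate its own colour would cost too many leaves. We instead give it a set of colours, taken from the superimposed codes of Kautz and Singleton [KS64].

*Proof of Theorem 4.1.* **Construction.** Let $d=\lceil\log N\rceil$, and choose a prime $q$ with $(K+1)d<q\le2(K+1)d$. Put $Q=q^2$, and identify $\{1,\dots,Q\}$ with $\mathbb F_q^2$. Let $\Gamma_1,\dots,\Gamma_N$ be the graphs of $N$ distinct polynomials over $\mathbb F_q$ of degree less than $d$. Each has $q$ elements, and any two share fewer than $d$. So no $\Gamma_p$ is covered by $K+1$ or fewer of the others.

Apply Proposition 3.2 with $\eta=\frac12 8^{-K}$. Let $M=8^P$ be the least power of 8 with $M\ge2M_0$. Then $K\le\eta M$ and $P\ge K$.

For $\gamma\in\Gamma_p$, the *block* $(p,\gamma)$ of $T_{\mathbf a}$ is $H_{a_p}$ with each leaf replaced by $G_\gamma$. It has $Mm$ leaves. Join the $q$ blocks with index $p$ into a subtree, called *sector $p$*. The $N$ sectors together have
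$$NqMm\le2^{O(K)}N(\log N)^{O(1)}$$
leaves, which is at most $n$ for a suitable $C$. Join them with molecules of colour 0 and fewer than $m$ spare leaves to obtain a coloured plane tree $T_{\mathbf a}$ with exactly $n$ leaves. All these joins are made in the same way for every $\mathbf a$.

**Upper bound.** Match $T_{\mathbf a}$ and $T_{\mathbf b}$ from left to right. A descendant set of $T_{\mathbf b}$ either is a descendant set of $T_{\mathbf a}$, or comes from a vertex of $H_{b_p}$ in some block $(p,\gamma)$. In the second case, Lemmas 4.4 and 2.3(a) bound its cut in $T_{\mathbf a}$ by $u(a_p,b_p)$. The upper bound follows from (2).

**Lower bound.** Fix $p$, and suppose that some matching has exponent $k<\lceil b_p/a_p\rceil$. In particular $k\le K$.

Let $Z$ be the leaf set of sector $p$ of $T_{\mathbf b}$. It splits at most $K$ sectors of $T_{\mathbf a}$. It contains at most one, since all sectors have the same size. So there is a colour $\gamma\in\Gamma_p$ that occurs in no sector $p'\ne p$ of $T_{\mathbf a}$ meeting $Z$. Let $L$ be the leaf set of block $(p,\gamma)$ of $T_{\mathbf a}$. By the choice of $\gamma$, every leaf of $Z$ that has colour $\gamma$ in $T_{\mathbf a}$ belongs to $L$.

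Take $y$ from Lemma 4.5, for $a=a_p$ and $b=b_p$. Let $Y\subseteq Z$ be the descendant set given by $[0,y)$ in block $(p,\gamma)$ of $T_{\mathbf b}$. It is a union of $yM\ge M_0$ molecules of colour $\gamma$. Proposition 3.2 gives $|Y\setminus L|\le\eta|Y|$, and hence
$$\Big|\frac{|Y\cap L|}{Mm}-y\Big|\le\eta .$$

On the other hand, $\lambda_{T_{\mathbf a}}(Y)\le k$. Lemma 2.3(b) and (c), applied to the block with leaf set $L$, give
$$|Y\cap L|=\epsilon Mm+\sum_j\pm|{\downarrow}v_j|,$$
with $\epsilon\in\{0,1\}$ and at most $k$ vertices $v_j$ of that block. The vertices inside molecules contribute at most $Km\le\eta Mm$ in absolute value. Each other vertex is a vertex of $H_{a_p}$, and contributes $Mm$ times an $a_p$-digit.

We have thus found at most $k$ such digits $z_j$ with
$$\Big\|y-\sum z_j\Big\|\le2\eta=8^{-K}\le8^{-b_p}.$$
This contradicts Lemma 4.5. ∎

## 5. Counting Incomparable Formats

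Let $F(n,K)$ be the largest size of a family of trees with $n$ leaves in which $\mathcal E^*(T,T')>K$ for every ordered pair of distinct members.

**Theorem 5.1.** *There is a constant $C$ such that for all integers $n\ge2$ and $K\ge1$,*
$$\lfloor2^{-CK}n\rfloor\ \le\ \log F(n,K)\ \le\ 24(K+2)\,2^{-K/4}\,n .$$
*The upper bound remains valid if, for each pair of trees, only one of the two exponents is required to exceed $K$.*

So for each fixed $K$ there are exponentially many formats, no two of which are comparable with exponent $K$. The last sentence of the theorem, with $K-1$ in place of $K$, applies to any family of $2^N$ trees as in Corollary 4.3. It shows that such a family needs
$$n\ge \frac{2^{(K-1)/4}}{24(K+1)}\,N .$$
Hence both the exponential dependence on $K$ and the factor $N$ in (3) are necessary.

### 5.1. Many Formats

*Proof of the lower bound.* Apply Proposition 3.2 with $Q=2^{37K}$ and $\eta=\frac12$. For each colour $\gamma\ge1$, fix a plane tree made of $M_0$ molecules $G_\gamma$, and call it a *brick*. Bricks have $s=M_0m\le2^{O(K)}$ leaves. Choose $C$ so that $2s\le2^{CK}$. There is nothing to prove if $n<s$.

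Otherwise, let $N=2^h$ be the largest power of two with $Ns\le n$. For a word $w\in\{1,\dots,Q\}^N$, replace the leaves of $HT_h$ by bricks of colours $w_1,\dots,w_N$. Add molecules of colour 0 and fewer than $m$ spare leaves, to obtain a coloured plane tree $T_w$ with $n$ leaves.

Fix $w$. We bound the number of words $w'$ for which some matching gives $\mathcal E(T_w,T_{w'})\le K$. Given such a matching, let $v$ be a vertex of $HT_h$ in $T_{w'}$ with $2^i$ bricks below it. Let $R_v\subseteq\{1,\dots,N\}$ be the set of bricks of $T_w$ that meet ${\downarrow}v$. By Lemma 2.3(c) and (d), we have $|R_v|\le2^i+K$, and $R_v$ is a union of at most $K+1$ intervals.

We count the possible families $(R_v)$ from the top down. The set $R_v$ lies in the set already chosen for its parent, or in $\{1,\dots,N\}$ if $v$ is the top vertex. That ordered set has at most $2^{i+1}+K$ elements. Listing the endpoints of the intervals shows that there are at most
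$$\binom{2^{i+1}+3K+2}{2K+2}\le2^{(i+3)(2K+2)}$$
choices for $R_v$, where we used $\binom Uk\le(3U/k)^k$. There are $N2^{-i}$ vertices for each $i$, and $\sum_{i\ge0}(i+3)2^{-i}=8$. So there are at most $2^{16(K+1)N}$ families.

By Proposition 3.2, the colour of the brick of $T_{w'}$ at a leaf $v$ of $HT_h$ equals $w_j$ for some $j\in R_v$. Each family therefore allows at most $(K+1)^N$ words $w'$. In total there are at most $\Delta=2^{34KN}$ such words.

Join two distinct words if one of the two values of $\mathcal E^*$ between their trees is at most $K$. Every induced subgraph of this graph has average degree at most $2\Delta$. Repeatedly choosing a vertex of least degree, and deleting it with its neighbours, gives an independent set of size at least
$$\frac{Q^N}{2\Delta+1}\ge2^N .$$
Since $N>n/(2s)$, the bound follows. ∎

### 5.2. Few Coarse Shapes

We use a standard observation, which also follows from [GH26, Theorem 4.4]. The leaves of a tree with $t$ leaves have a *good order*, in which every initial segment is a disjoint union of at most $1+\log t$ descendant sets. To see this, draw the larger child of each node on the left. The segment ending at $\ell$ consists of $\ell$ and one subtree for each right step on the path to $\ell$, and each right step at least halves the number of leaves.

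Matching a good order of $T$ with a plane order of $T'$ gives
$$\mathcal E^*(T,T')\le2+2\log n \tag{5}$$
for all trees with $n$ leaves. In particular, the logarithmic gaps in Corollary 4.3 have the largest possible order.

*Proof of the upper bound.* Put $s=2^{\max(0,\lfloor(K-9)/4\rfloor)}$. If $s>n$, then (5) shows that the family has only one member. So assume $s\le n$.

Draw each tree in the plane, with leaves $1,\dots,n$. Mark the leaves $1$ and $n$ and all multiples of $s$. There are $t\le3n/s$ marked leaves. Together with their lowest common ancestors, they form a plane binary tree with the same root, which we call the *frame*.

For a non-root frame vertex $h$, consider the path in the original tree from its frame parent down to $h$, and let $v(h)$ be the second vertex on this path. Put $I_h={\downarrow}v(h)\setminus{\downarrow}h$. This set contains no marked leaf. It therefore consists of two intervals, one on each side of ${\downarrow}h$, with lengths in $\{0,\dots,s-1\}$. The sets $I_h$ partition the unmarked leaves.

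The *shape* of a tree consists of its frame and all these lengths. There are at most $(4s^4)^t$ shapes. Since $4\log s\le K$ and $s\ge2^{K/4-3}$, the logarithm of this number is at most $24(K+2)2^{-K/4}n$. It remains to show that $\mathcal E^*(T,T')\le K$ whenever $T$ and $T'$ have the same shape. If $s=1$ the two trees are equal, so assume $s>1$.

The shape determines all the sets ${\downarrow}h$ and $I_h$, working upwards from the marked leaves. Order each $I_h$ by a good order of the tree that $T$ induces on it. A descendant set of this induced tree has the form ${\downarrow}v$ or ${\downarrow}v\setminus{\downarrow}h$, so it has $\lambda_T\le2$. As $|I_h|<2s$, every interval of the good order has $\lambda_T\le4(2+\log s)$.

Match each marked leaf to itself. Within each $I_h$, match the left-to-right order in $T'$ to the good order in $T$. This matching preserves ${\downarrow}h$ for every frame vertex $h$. Apart from the full leaf set, every descendant set of $T'$ has the form $J$ or $J\cup{\downarrow}h$, where $J$ is a possibly empty interval of the ordered set $I_h$. Hence
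$$\mathcal E^*(T,T')\le4(2+\log s)+1\le K.\qquad∎$$

## 6. Concluding Remarks

The only non-explicit step in Theorem 4.1 is the choice of the three integers in Lemma 3.1. We have made no attempt to optimize the constant $C$.

Some additive error in Corollary 4.2 is unavoidable. If $\mathcal E(T,T')=1$, then every bipartition of the leaves given by an edge of $T'$ is also given by an edge of $T$. Both trees have $2n-3$ such bipartitions, so $\mathcal E(T',T)=1$ as well. Thus no matrix with $d_{12}=1<d_{21}$ is realized exactly.

### 6.1. Open Questions

**Question 6.1.** Can the error 2 in Corollary 4.2 be replaced by 1?

**Question 6.2.** Is there a number $\beta$ such that $\limsup_{n\to\infty}\frac1n\log F(n,K)=\beta^{-K+o(K)}$ as $K\to\infty$? If so, what is it?

**Question 6.3.** Our trees are highly structured. If $T$ and $T'$ are independent uniformly random plane trees with $n$ leaves, does $\mathcal E^*(T,T')$ remain bounded in probability?
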